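# Learning Hidden Interests from a Reader Who Skips Redundant Documents

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A user who seeks diversity reads one document on each interest and skips the others. A skip may mean "irrelevant" or "redundant", and a read does not say which interest it served. We ask whether the interests can nevertheless be learned efficiently. For $r$ disjoint interests and an arbitrary document distribution, we show how to replace topic annotations by such reads. If unread documents may be held over to later days, every PAC-learnable class of interests can be recovered with polynomial overhead. If each day's ranking must use fresh documents, every class learnable from statistical queries of tolerance $\tau$ can be recovered with overhead $(r/\tau)^{O(\log r)}$. This exponent is optimal among black-box methods. In particular, linear interests are learnable in quasi-polynomial time from a user who skips redundant documents. From a user who reads every relevant document, statistical query algorithms need an exponent linear in $r$.

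**Categories and Subject Descriptors:** H.3.3 [Information Search and Retrieval]: Retrieval Models; I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Diversified Retrieval, Implicit Feedback, Unions of Halfspaces

## 1. INTRODUCTION

Redundancy makes click data hard to interpret. Consider a subscriber who follows tennis, monetary policy and space flight, and who reads one article on each subject per day. A second tennis article is skipped just like an article on gardening. Moreover, nothing in the log connects today's three articles with yesterday's three. A subscriber who read every relevant article would appear to be a much better teacher.

Raman, Shivaswamy and Joachims [13] evaluate their Diversifying Perceptron on users of the first kind. Their simulated "super-user" has five disjoint interests, receives a fresh corpus in each round, and reads one document per interest. Their theorems, however, require a utility that is linear in known features of the ranking. The number of hidden interests covered need not have this form, even if each interest is a linear classifier. This leaves a basic question: *can the super-user be learned efficiently whenever each interest could be learned from annotations?*

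In this paper, we show that the answer depends on what happens to unread documents.

- **With a backlog** of unread documents, the answer is yes (Theorem 4). No document is shown again after it has been read.
- **With fresh corpora only**, a statistical query learner can be simulated at quasi-polynomial cost, using the reads in the top $O(\log r)$ positions (Theorem 6). No black-box method has a smaller exponent, up to a constant factor (Theorem 8).

For linear interests over $m$ features, complete relevance labels lead to statistical query complexity $m^{\Omega(r)}$. Skipping lowers the exponent to $O(\log r)$, and a backlog lowers it to a constant. Computationally, the user who skips is the better teacher.

## 2. RELATED WORK

Supervised methods for diversification use topic annotations [20]. Online methods typically work with a fixed document set [12] or with a utility that is linear in known features [13, 19]. We instead treat the interests as unknown classifiers.

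Relevance labels reveal the union of the interests. A disjoint union of $r$ halfspaces is a polynomial threshold function of degree $r$, so it can be learned in time $m^{O(r)}$. Tiegel [16], strengthening Klivans and Sherstov [10], proves a matching statistical query bound and hardness under lattice assumptions.

The closest work is by Yang, Blum and Carbonell [18], whose learner may ask whether two examples satisfy a common term of a DNF. For disjoint terms, such queries sort a sample into its terms, because one example can be compared with many others. In our setting a document is used up once it has been read. Balcan and Blum [3] learn *two* linearly separable classes from independent same-class pairs. For many classes, grouped samples are known to identify a mixture [17]. Tensor methods recover it when the class means are well conditioned [1], and the method of [11] avoids that assumption at a cost exponential in $r$. We make no assumption on the means.

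Section 5.2 follows Diakonikolas and Kane [6] in listing candidate parameters from moments of logarithmic degree. Their bound has exponent $O(\log^2 r)$ at that degree, so we prove the version we need, using sign-rank [8]. We also borrow coordinate-by-coordinate pruning from [7] and a determinant argument in the style of [2]. The construction in Section 6.1 uses a randomly shifted lattice rule [15].

## 3. LEARNING PROBLEM AND MODEL

Documents are drawn from an unknown distribution $D$. We write $D[f]$ for the expectation of $f$, and $\mathrm{dist}(g,h)=D[|g-h|]$. The user has a known number $r\ge2$ of unknown **interests** $h_1,\dots,h_r$. These are $\{0,1\}$-valued functions with $\sum_i h_i\le1$. A document may belong to no interest.

In round $t$, the learner receives a corpus $\mathbf x_t$ of $n\ge2$ independent documents and presents a ranking $\mathbf y_t$. The user scans from the top and **reads the first document of each interest**. The learner sees only which documents were read. This formalizes the noise-free user of [13, Section 6.2]. We consider two protocols.

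- In the **fresh protocol**, $\mathbf y_t$ is an ordering of $\mathbf x_t$.
- In the **backlog protocol**, $\mathbf y_t$ is any list of documents that the learner has received and the user has not yet read.

The learner achieves **$\epsilon$-recovery** if it outputs classifiers $g_1,\dots,g_r$ with $\mathrm{dist}(g_i,h_i)\le\epsilon$ for all $i$, after renumbering.

Recovery gives low regret. Let $U(\mathbf x,\mathbf y)$ count the interests in the top $k$ positions, and let $\mathbf y_t^*$ be the best ordering of $\mathbf x_t$. After recovery, put one document from each $g_i$ that is present at the top. With probability at least $1-nr\epsilon$, the whole corpus is classified correctly and this ranking is optimal. Thus, if recovery takes $T_0$ rounds and fails with probability at most $\delta$,

$$\mathbf E[REG_T]:=\frac1T\sum_{t=1}^{T}\mathbf E\big[U(\mathbf x_t,\mathbf y_t^*)-U(\mathbf x_t,\mathbf y_t)\big]\le k\Big(\frac{T_0}{T}+\delta+nr\epsilon\Big).\tag{1}$$

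Fix $\epsilon\in(0,1)$ and put $\epsilon_0=\epsilon^2/200$. We are given a supervised algorithm $\mathcal A$ that learns any single interest $h_i$ to error $\epsilon_0$ with probability at least $1/2$. It is one of two kinds.

- A **PAC learner** receives examples $(d,h_i(d))$ with $d\sim D$.
- A **statistical query (SQ) learner** [9] submits functions $\chi$ with values in $[-1,1]$. It receives $\mathbf E_{d\sim D}\,\chi(d,h_i(d))$ up to an arbitrary error of at most $\tau\le1$.

Let $q$ bound the running time of $\mathcal A$ and the time to evaluate its queries and its output. We enforce this limit on invalid inputs too. Numerical subroutines are treated as exact, since rounding can be absorbed in the estimation errors.

## 4. MEASURING INTERESTS THROUGH SKIPS

A single round does not name any interest, but it does measure quantities that are symmetric in the interests. For functions $\psi_1,\dots,\psi_s$ with values in $[-1,1]$, define the **moment**

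$$M(\psi_1,\dots,\psi_s):=\sum_{i=1}^r\prod_{j=1}^s D[\psi_jh_i].\tag{2}$$

**LEMMA 1.** *For $s\le n$, the moment (2) can be estimated to within $\eta$, with probability $1-\delta$, from the top $s$ positions of $O(4^s\eta^{-2}\log(2/\delta))$ fresh rounds.*

PROOF. Take $d_1,\dots,d_s$ from the corpus and a uniformly random set $J\subseteq\{1,\dots,s-1\}$. Present the documents indexed by $J$, then $d_s$, then the rest. The indicator that $d_s$ is read equals

$$\rho=\sum_i h_i(d_s)\prod_{j\in J}(1-h_i(d_j)).$$

We have $\sum_J(-1)^{|J|}\prod_{j\in J}(1-h_i(d_j))=\prod_{j<s}h_i(d_j)$. Hence $2^{s-1}(-1)^{|J|}\rho\prod_{j\le s}\psi_j(d_j)$ has expectation (2), and Hoeffding's inequality gives the claim. □

Both of our algorithms produce many wrong classifiers along with the right ones. Second moments tell them apart.

**LEMMA 2.** *There is a test for classifiers that takes $\mathrm{poly}(1/\epsilon,\log(1/\delta))$ rounds and, except with probability $\delta$ per classifier, behaves as follows.*

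*(a) If $D[h_i]>\epsilon$ and $\mathrm{dist}(g,h_i)\le\epsilon_0$, then $g$ is accepted.*

*(b) Every accepted $g$ is within $\epsilon/24$ of some interest.*

*(c) Two accepted classifiers are within $\epsilon/12$ of each other if they match the same interest, and more than $\epsilon/2$ apart otherwise.*

PROOF. Let $\Gamma(g)=D[g]^2+M(g,1)-2M(g,g)$. Using $\mathrm{dist}(g,h_i)=D[g]+D[h_i]-2D[gh_i]$, we get

$$\Gamma(g)=\sum_i D[gh_i]\,\mathrm{dist}(g,h_i)+D\Big[g\Big(1-\sum_ih_i\Big)\Big]\mathrm{dist}(g,0).\tag{3}$$

Estimate $D[g]$ and $\Gamma(g)$ to within $\epsilon_0$. Accept if the first estimate is at least $\epsilon/2$ and the second is at most $3\epsilon_0$.

In case (a), the $i$-th term of (3) is at most $\epsilon_0$, and the weights of the other terms sum to at most $\epsilon_0$. So $\Gamma(g)\le2\epsilon_0$. Since also $D[g]\ge\epsilon-\epsilon_0$, the test accepts.

For (b), the weights in (3) sum to $D[g]\ge0.495\epsilon$. One of the distances is therefore at most $4\epsilon_0/D[g]<\epsilon/24$. It cannot be $\mathrm{dist}(g,0)=D[g]$.

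For (c), a matched interest has mass above $0.45\epsilon$. Two distinct matched interests are thus more than $0.9\epsilon$ apart, and the triangle inequality gives both claims. □

## 5. ONLINE LEARNING ALGORITHMS

To train $\mathcal A$, we must keep track of one interest over many rounds. Section 5.1 does this with a pool of unread documents. Section 5.2 does it with a numerical signature.

### 5.1 Backlog Algorithm

Suppose that a pool $W$ contains documents of every interest except $i$. A document placed below $W$ is then read exactly when it belongs to $i$, so the user acts as an annotator. The difficulty is that the user consumes $W$, and a large random pool avoids $i$ with exponentially small probability.

Algorithm 1 starts with a small pool and lets it replenish itself. A fresh batch is placed above the pool, where it absorbs most reads. The number of reads then reveals whether the batch avoids $i$. If it does, its unread documents join the pool.

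---
**Algorithm 1** BacklogLabels$(D',b,R)$

- $L\leftarrow\lceil\log_3(2r)\rceil$, and $W\leftarrow Lb$ documents from $D'$
- **for** $R$ rounds **do**
  - Draw a batch $B$ of $b$ documents from $D'$, and one document $d$ from $D$
  - Present $B$, then $W$, then $d$
  - **if** fewer than $r$ documents above $d$ were read **then**
    - Output $(d,1)$ if $d$ was read, and $(d,0)$ otherwise
    - Add the unread documents of $B$ to $W$
  - Remove the read documents from $W$
---

**LEMMA 3.** *Let $i$ minimize $p_j:=D'[h_j]$ over $j$, and suppose $4\le bp_i\le8$. Let $R=4^{10}q$. There is an event of probability $r^{-O(1)}$ conditioned on which Algorithm 1 outputs at least $q$ independent examples $(d,h_i(d))$ with $d\sim D$.*

PROOF. Let $B_j$ count the documents of interest $j$ in a batch. Since $p_i\le1/2$,

$$u:=\Pr[B_i=0]=(1-p_i)^b\ge4^{-8}.$$

Condition on the initial pool avoiding $i$, which has probability $u^L$.

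Call $W$ *good* if it avoids $i$ and contains every other interest. In a round with a good pool, fewer than $r$ documents above $d$ are read exactly when $B_i=0$. In that case the output label is $h_i(d)$. In either case, the pool still avoids $i$ afterwards. For $j\ne i$, the number of its documents of interest $j$ changes by

$$\xi_j=\begin{cases}B_j-1&\text{if }B_i=0,\\-\mathbf 1[B_j=0]&\text{if }B_i>0.\end{cases}$$

Let $C_j$ be the random walk that starts at the initial count of interest $j$ and has these independent increments. The pool is good for as long as all $r-1$ walks stay positive.

Since $p_j\ge p_i$, we have $\Pr[B_j=0]\le u$ and

$$\mathbf E\big[(2/3)^{B_j}\mid B_i=0\big]\le(1-p_j/3)^b\le e^{-4/3}<1/3.\tag{4}$$

Therefore

$$\mathbf E\big[(2/3)^{\xi_j}\big]-1\le u\Big(\frac32\cdot\frac13-1\Big)+\frac12\Pr[B_j=0]\le0.$$

So $(2/3)^{C_j}$ is a nonnegative supermartingale. By (4), its initial expectation is at most $3^{-L}\le1/(2r)$. The maximal inequality and a union bound show that all the walks stay positive forever with probability at least $1/2$.

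The number of rounds with $B_i=0$ is binomial with mean at least $16q$. By Chebyshev's inequality it is at least $q$ with probability at least $3/4$. All requirements thus hold with probability at least $u^L/4=r^{-O(1)}$. They depend only on the initial pool and the batches, as does the set of rounds that produce output. The output documents are therefore independent draws from $D$. □

Lemma 3 reaches only the rarest interest. To reach the others, we make the interests already found common.

**THEOREM 4.** *Let $\mathcal A$ be a PAC learner and let $\epsilon\le\min_iD[h_i]/r$. In the backlog protocol, $\epsilon$-recovery is achievable with probability $1-\delta$ in time and rounds $\mathrm{poly}(q,n,r,1/\epsilon,\log(1/\delta))$.*

PROOF. We find one interest per stage. Suppose that $g_1,\dots,g_s$, with $s<r$, have passed the test of Lemma 2 and match distinct interests. If $s=0$, let $D'=D$. Otherwise let

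$$D'=\frac1{4r}D+\Big(1-\frac1{4r}\Big)\frac1s\sum_{j=1}^sD(\,\cdot\mid g_j=1).$$

Since $D[g_j]\ge\epsilon$, we can sample from $D'$ by rejection, setting incoming documents aside without showing them.

Under $D(\cdot\mid g_j=1)$, the mass outside the matched interest is at most $(\epsilon/24)/(r\epsilon-\epsilon/24)\le1/(23r)$. Each interest already found thus has $D'$-mass at least

$$\Big(1-\frac1{4r}\Big)\Big(1-\frac1{23r}\Big)\frac1r>\frac1{2r}.$$

For $s\ge1$, every other interest has $D'$-mass at most $\frac1{4r}+\frac1{23r}<\frac1{2r}$. In every stage, then, the rarest interest $i$ under $D'$ is new, and $p_i\ge\epsilon/4$.

Some power of two $b\le32/\epsilon$ satisfies $4\le bp_i\le8$. For each power of two up to $32/\epsilon$, repeat the following $r^{O(1)}\log(r/\delta)$ times: run Algorithm 1, train $\mathcal A$ on its output, and test the result. By Lemmas 3 and 2(a), a classifier for $i$ is accepted except with probability $\delta/(3r)$.

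By Lemma 2(c), estimating distances identifies an accepted classifier that matches a new interest. Take it as $g_{s+1}$. By Lemma 2(b), its error is at most $\epsilon/24$, so errors do not accumulate across stages. We allot total failure probability $\delta/3$ to the estimates and $\delta/3$ to the time bound for rejection sampling. □

### 5.2 Fresh-Corpus Algorithm

Without a backlog, no document links one round to the next. We instead describe interest $i$ by its **signature**

$$v_i=(D[\psi_1h_i],\dots,D[\psi_Kh_i])\in[-1,1]^K$$

with respect to a basis of functions $\psi_1,\dots,\psi_K$. Lemma 1 estimates $\sum_i\pi(v_i)$ for any nonconstant monomial $\pi$ of low degree, and the constant monomial gives $r$. These sums need not determine the signatures, but they confine them to a short list.

Set $\ell=\lfloor2\log_2r\rfloor+1$, so that $2^{\ell/2}>r$. We use two known facts.

- A real matrix whose entries have the signs of an $H\times H$ Hadamard matrix has rank at least $\sqrt H$ (Forster [8]).
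- A family of sign patterns on $P$ points that shatters no $\ell$ of them has at most $(P+1)^\ell$ members (Sauer [14]).

**LEMMA 5.** *Let $v_1,\dots,v_r\in[-1,1]^K$ and $0<\gamma\le1$. Suppose $\sum_i\pi(v_i)$ is known to within $(\gamma/(rK))^{C\ell}$ for every monomial $\pi$ of degree at most $2\ell$, where $C$ is a large absolute constant. In time $(rK/\gamma)^{O(\ell)}$, one can compute a list that contains a point within $\ell_\infty$-distance $\gamma$ of each $v_i$.*

PROOF. *Cells.* Let $\mu=\gamma/(2(rK+1))$. The grids $2\mu s+\gamma\mathbb Z$, for $s=0,\dots,rK$, partition $2\mu\mathbb Z$. A real number is at distance less than $\mu$ from at most one of them. Some grid is therefore at distance at least $\mu$ from all $rK$ coordinates of the $v_i$. We run the procedure below for every grid and combine the lists.

The set $\Theta$ of grid points in $(-1,1)$ cuts $[-1,1]$ into $O(1/\gamma)$ cells of length at most $\gamma$. A *$j$-box* chooses a cell for each of the first $j$ coordinates. It is determined by the signs $\sigma(l,a)$, for $l\le j$ and $a\in\Theta$, which equal $+1$ if cell $l$ lies above $a$ and $-1$ otherwise.

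*A subspace.* Let $\Phi(v)$ be the vector of multilinear monomials in $v$ of degree at most $\ell$. Identify a polynomial $P$ in these monomials with its coefficient vector, so that $P(v)=\langle P,\Phi(v)\rangle$. The data give a symmetric estimate $\hat A$ of $A=\sum_i\Phi(v_i)\Phi(v_i)^\top$ with error at most $\zeta=\mu^{2\ell}/2^{\ell+3}$ in operator norm.

Let $E$ be the span of the top $r$ eigenvectors of $\hat A$, or the whole space if its dimension is smaller. Since $A$ has rank at most $r$, every unit vector $e\perp E$ satisfies $e^\top\hat Ae\le\zeta$, and hence $e^\top Ae\le2\zeta$. Each $\Phi(v_i)$ thus lies within $\sqrt{2\zeta}$ of $E$.

*Feasible boxes.* Call a $j$-box *feasible* if some $z\in E$ satisfies

$$\Big\langle\prod_{l\in S}\sigma(l,a_l)(X_l-a_l),\ z\Big\rangle\ge\frac{\mu^\ell}2\tag{5}$$

for all $S\subseteq\{1,\dots,j\}$ with $|S|\le\ell$ and all $a\in\Theta^S$. This is a linear program of size $(rK/\gamma)^{O(\ell)}$.

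For the grid singled out above, the box containing $v_i$ is feasible. Indeed, each polynomial in (5) has value at least $\mu^\ell$ at $v_i$ and has norm at most $2^{\ell/2}$. Projecting $\Phi(v_i)$ onto $E$ changes that value by at most $2^{\ell/2}\sqrt{2\zeta}=\mu^\ell/2$.

*Counting.* For any grid, suppose the feasible $j$-boxes shatter $\ell$ pairs $(l,a_l)$. The coordinates $l$ are distinct, since no cell lies above a higher threshold and below a lower one. For each pattern $\sigma\in\{\pm1\}^\ell$ on these pairs, choose a feasible box realizing it and a witness $z_\sigma\in E$. Consider the matrix with entries

$$\Big\langle\prod_{l\in S}(X_l-a_l),\ z_\sigma\Big\rangle,$$

where $S$ ranges over the subsets of the $\ell$ coordinates. Its rank is at most $\dim E\le r$. By (5), its signs are $\prod_{l\in S}\sigma_l$, which form a Hadamard matrix of order $2^\ell$. This contradicts Forster's bound.

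By Sauer's lemma, there are at most $(K|\Theta|+1)^\ell$ feasible $j$-boxes. Every feasible $(j+1)$-box extends a feasible $j$-box, so we can enumerate them one coordinate at a time. Output the centers of the feasible $K$-boxes. □

The queries of $\mathcal A$ are adaptive, so a suitable basis is not known in advance. Algorithm 2 runs $\mathcal A$ for each candidate signature and answers its queries by regression on the basis. The regression error is a combination of second moments, so it can be measured without knowing which candidates are correct. A query with a large error joins the basis.

---
**Algorithm 2** FreshRecovery

- $\theta\leftarrow\tau/7$, $K\leftarrow1$, $\psi_1\leftarrow1$
- **Phase:** list candidate signatures by Lemmas 1 and 5, with $\gamma=\theta/K$
- **for** each candidate $v$, run $\mathcal A$ independently $O(\log(r/(\tau\delta)))$ times. On query $\chi$:
  - $\psi\leftarrow(\chi(\cdot,1)-\chi(\cdot,0))/2$
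  - Form a convex estimate $\hat Q$ of $Q(c)=\sum_i(D[\psi h_i]-c^\top v_i)^2$, accurate to $\theta^2$ for $\|c\|_2\le1$
  - Let $c$ minimize $\hat Q$ over $\|c\|_2\le1$
  - **if** $\hat Q(c)>2\theta^2$ **then** append $\psi$ to the basis and start a new phase
  - **else** answer $\hat a+2c^\top v$, where $\hat a$ estimates $D[\chi(\cdot,0)]$ to within $\theta$
- Test all outputs of the completed phase by Lemma 2
- Keep one accepted classifier per matched interest, and pad with zero classifiers
---

**THEOREM 6.** *Let $\mathcal A$ be an SQ learner with tolerance $\tau$, and let $n\ge2\ell$. In the fresh protocol, Algorithm 2 achieves $\epsilon$-recovery with probability $1-\delta$ in time and rounds*

$$(r/\tau)^{O(\log r)}\cdot\mathrm{poly}(q,n,1/\epsilon,\log(1/\delta)).$$

*It uses only the reads in the top $2\ell$ positions.*

PROOF. The function $Q$ is a positive semidefinite quadratic form in $(1,-c)$, and the entries of its matrix are second moments (2). Estimate the matrix to within $\theta^2/4$ in operator norm and add $(\theta^2/4)I$. Since $\|(1,-c)\|_2^2\le2$, this gives the required $\hat Q$. Assume for now that all estimates have their stated accuracy.

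We first bound the number of phases. Let $V$ have rows $v_i^\top$, let $G=VV^\top+\theta^2I$, and let $x=(D[\psi h_i])_{i\le r}$ for the current query. Put $c'=V^\top G^{-1}x$ and $e=\theta G^{-1}x$. Then

$$x=Vc'+\theta e,\qquad\|c'\|_2^2+\|e\|_2^2=x^\top G^{-1}x.$$

If $x^\top G^{-1}x\le1$, then $\|c'\|_2\le1$ and $Q(c')\le\theta^2$, so $\psi$ is not appended. Appending therefore multiplies $\det G$ by $1+x^\top G^{-1}x>2$. The columns of $V$ have norm at most one because the interests are disjoint. Hence $\theta^{2r}\le\det G\le(K+\theta^2)^r$, and

$$2^{K-1}\le(1+K/\theta^2)^r.$$

This gives $K=O(r\log(r/\tau))$.

Next, fix a phase and an interest $i$, and let $v$ be a candidate with $\|v-v_i\|_\infty\le\theta/K$. Whenever a query is answered, $Q(c)\le3\theta^2$. Thus

$$|D[\psi h_i]-c^\top v|\le\sqrt3\,\theta+\|v-v_i\|_2\le3\theta.$$

The true answer is $D[\chi(\cdot,0)]+2D[\psi h_i]$, so our answer errs by at most $7\theta=\tau$. The runs for $v$ are valid runs of $\mathcal A$ on $h_i$.

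For the analysis, complete any interrupted or unstarted run with exact answers. A union bound over phases and interests shows that, with probability $1-\delta/2$, every phase has a successful run for every interest. In particular, this holds for the completed phase. By Lemma 2, every interest of mass above $\epsilon$ is then matched, and every matched interest has error at most $\epsilon/24$. The remaining interests are within $\epsilon$ of the zero classifier.

Each phase uses $(rK/\gamma)^{O(\ell)}=(r/\tau)^{O(\log r)}$ moments and candidates, and the inverse accuracy of the moments obeys the same bound. Lemma 1 gives the stated cost, including a union bound that makes all estimates accurate with probability $1-\delta/2$. □

Halfspaces over $m$ features of $\nu$ bits each can be learned from statistical queries under every distribution, with $q$ and $1/\tau$ polynomial in $m$, $\nu$ and $1/\epsilon$ [4]. This gives the following corollary, which needs no margin.

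**COROLLARY 7.** *If the interests are halfspaces and $n\ge2\ell$, then $\epsilon$-recovery in the fresh protocol takes time and rounds $(m\nu r/\epsilon)^{O(\log r)}\,\mathrm{poly}(n,\log(1/\delta))$.*

## 6. LOWER BOUNDS

We now show that the backlog and the skipping are each responsible for a real gain.

### 6.1 Is the logarithm necessary?

Both of our algorithms inspect documents only through the queries and classifiers of $\mathcal A$. They therefore apply when each document carries a **sealed key**, which cannot be read but can be tested for equality with any given value. We show that Theorem 6 has the optimal exponent in this black-box model.

**THEOREM 8.** *Let $r\ge11$ be prime, let $\lambda$ be the largest integer with $8^\lambda<r$, and let $N\ge r^3$ be a multiple of $r$. There is a distribution over instances with sealed keys such that:*

*(a) each interest has mass $1/r$ and can be learned exactly from $2\lambda$ statistical queries of tolerance $\tau=N^{-4}$;*

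*(b) if $k=r$, $n\ge3r$ and $T\le N^\lambda/(20(r+1))$, then every fresh-protocol learner that makes at most $T$ key tests in its first $T$ rounds has $\mathbf E[REG_T]\ge r/4$.*

PROOF. At most $2^\lambda\binom{2\lambda}{\lambda}\le8^\lambda<r$ nonzero vectors $\alpha\in\mathbb Z^\lambda$ have $\|\alpha\|_1\le\lambda$. Each is orthogonal modulo $r$ to a $1/r$ fraction of $\mathbb Z_r^\lambda$. So some $g\in\mathbb Z_r^\lambda$ is orthogonal to none of them.

Put $\Delta=(N/r)g$ and draw $\kappa$ uniformly from $\mathbb Z_N^\lambda$. Interest $i\in\mathbb Z_r$ consists of the documents with key $\kappa+i\Delta$. To draw a document, pick one of these $r$ keys $z$ uniformly. Then pick its visible part $w=(l,a)\in\{1,\dots,\lambda\}\times\mathbb Z_N$ with probability

$$\frac{1+N^{-2}c_w(z)}{\lambda N},\qquad c_w(z)=\cos\frac{2\pi(a-z_l)}N.$$

Let $\omega=\exp(2\pi\sqrt{-1}/N)$. If $h_i$ has key $z$, then

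$$D\big[h_i\,\mathbf 1[l=l_0]\,\omega^a\big]=\frac{\omega^{z_{l_0}}}{2r\lambda N^2}.$$

Two queries of tolerance $N^{-4}$ determine $\omega^{z_{l_0}}$ to within $\sqrt2/N$. Distinct $N$-th roots of unity are at least $4/N$ apart. This reveals $z$ and proves (a).

For (b), let $f(\kappa)$ be a product of at most $\lambda$ factors of the form $c_w(\kappa+i\Delta)$. It is a combination of characters $\omega^{\alpha\cdot\kappa}$ with $\|\alpha\|_1\le\lambda$. By the choice of $g$, averaging over multiples of $\Delta$ removes every character with $\alpha\ne0$. Hence

$$\frac1r\sum_{s\in\mathbb Z_r}f(\kappa+s\Delta)\ \text{ does not depend on }\kappa.\tag{6}$$

For a single factor, this average is zero. The visible parts are thus uniform for every $\kappa$. Given $\kappa$ and the visible parts, the documents have independent interests, with probabilities $(1+N^{-2}c_w(\kappa+i\Delta))/r$.

Consider the *null run*, in which every key test is answered "no". Its rankings depend on the current corpus only through the visible parts. Each interest is therefore missing from the top $r$ positions with probability at least $(1-(1+N^{-2})/r)^r\ge0.35$. The expected utility per round is at most $0.65r$.

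We claim that the null run reveals almost nothing about $\kappa$. Fix the visible parts $w_1,w_2,\dots$ in ranked order, and let $N'=\min(n,N)$. The top $N'$ documents have interests $i_1,\dots,i_{N'}$ with probability

$$r^{-N'}\prod_{j\le N'}\big(1+N^{-2}c_{w_j}(\kappa+i_j\Delta)\big).$$

Adding the same $s$ to every $i_j$ does not change the reads, so we may average this expression over $s$. Expand the product. By (6), the terms with at most $\lambda$ cosines do not depend on $\kappa$. The absolute values of the other terms sum to at most

$$r^{-N'}\sum_{j>\lambda}\binom NjN^{-2j}\le r^{-N'}\cdot2N^{-\lambda-1}.$$

A read below position $N$ has probability at most $re^{-N/(2r)}\le N^{-\lambda-1}$, where we used $r\le N^{1/3}$, $\lambda<(\ln N)/6$ and $N\ge11^3$. For any two values of $\kappa$, the reads in one round thus differ by at most $4N^{-\lambda-1}\le N^{-\lambda}$ in total variation.

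It follows that the learner's view of the null run is within $TN^{-\lambda}$ of a view that is independent of $\kappa$. In such a view, each test names one of the $r$ keys with probability $rN^{-\lambda}$. The null run therefore names a key with probability at most $(r+1)TN^{-\lambda}\le0.05$.

The real run agrees with the null run until a key is named. Its expected utility per round is thus at most $0.7r$. The optimal ranking has expected utility $r(1-(1-1/r)^n)\ge0.95r$, which proves (b). □

The bound on $T$ is $(r/\tau)^{\Omega(\log r)}$, which matches Theorem 6 through (1). On the same instances with $n=3r$, Theorem 4 reaches small regret with $\mathrm{poly}(N)$ rounds and tests. Holding over unread documents thus gives a superpolynomial speedup in this model.

### 6.2 What if the user reads everything relevant?

A user who reads all relevant documents reveals $\sum_ih_i(d)$ and nothing more, with or without a backlog. The known hardness of learning from these labels [10, 16] persists for disjoint interests, as a standard example shows.

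Let $d$ be uniform on $\{0,1\}^s$, with the $m=s(s+1)/2$ monomials of degree one and two as features. For a hidden set $S$ of size $2r-1$, define

$$h_i(d)=\mathbf 1\Big[\Big(\sum_{j\in S}d_j-(2i-1)\Big)^2\le\frac12\Big],\qquad i=1,\dots,r.$$

These are disjoint halfspaces in the features, and their union is the parity of $S$. There are $H=\binom s{2r-1}$ such parities, and they are pairwise uncorrelated. Learning them to error $1/4$ requires $H^{\Omega(1)}$ statistical queries or tolerance $H^{-\Omega(1)}$ [5]. For $r\le\sqrt s$ and large $s$, we have $H=m^{\Omega(r)}$.

Algorithm 2 also uses its data only through estimates of expectations. Given a user who skips, it recovers these interests, and hence their union, in time $m^{O(\log r)}$. Within the statistical query model, the separation between the two users is unconditional.

## 7. CONCLUSIONS

We showed that the reads of a diversity-seeking user can replace topic annotations. The overhead is polynomial with a backlog. With fresh corpora, the best black-box exponent for statistical query learners is $\Theta(\log r)$. Neither algorithm requires the utility to be linear in known features.

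Our analysis assumes disjoint interests, independent documents and noise-free reading, and its constants are too large for direct use. Theorem 8 concerns black-box methods, so a polynomial-time fresh-corpus algorithm designed specifically for halfspaces remains possible. Overlapping interests are a second open direction.
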